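\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[small,compact]{titlesec}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Faster Evaluation of Every Circuit on the Word RAM\\ using Precomputed Lookup Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lookup tables are known to speed up highly structured computations over finite fields, such as the Walsh-Hadamard transform and matrix multiplication. We show that on the word RAM, no structure is needed.

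For every constant $\eps>0$, every fan-in two Boolean circuit of size $S$ can be preprocessed in $O(S^{1+\eps})$ time so that it can then be evaluated on any single packed input in $O(S/(\log\log S)^{\delta})$ time, using words of $\Theta(\log S)$ bits. The same holds for arithmetic circuits over a constant-sized field, and the depth is unrestricted. Here $\delta>0$ is a very small absolute constant, which comes from a recent matrix transposition algorithm of OpenAI. For instance, after preprocessing, an $n\times n$ matrix over such a field with $m\ge n$ nonzero entries can be multiplied by a packed vector in $o(m)$ time.

We also prove two lower bounds for deterministic algorithms. If the preprocessing stores only $O(S)$ words, then evaluation takes $\Omega(S)$ time. If it stores $S(\log S)^{O(1)}$ tables, each tabulating a circuit of size $O(\log S)$, then $\Omega(S/\log\log S)$ lookups in these tables are needed. Our algorithm matches this number of lookups.
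\end{abstract}

\section{Introduction}

A Boolean circuit of size $S$ can be evaluated in $O(S)$ time by going through its gates in order. The same is true of an arithmetic circuit over a constant-sized finite field. For many particular computations, one can do better by cutting the computation into small pieces and looking up the result of each piece in a table. This idea goes back to the `Four Russians' algorithm~\cite{ADKF70}. It saves logarithmic factors for edit distance~\cite{MP80}, regular expression matching~\cite{Mye92}, dense matrix-vector multiplication~\cite{Wil07}, and the simulation of Turing machines~\cite{HPV75}. Alman~\cite{Alm23} used it to speed up the fast Walsh-Hadamard transform and algebraic matrix multiplication algorithms over finite fields.

Each of these results depends on how the computation is wired, since a table helps only if its keys can be assembled quickly. Alman points out this obstacle when he considers moving his Walsh-Hadamard algorithm from the bit operations model to the word RAM. There, the time spent permuting bits into the right words cancels the gain from the table. For a general fixed permutation of the bits in $s$ words, he quotes a bound of $\Theta(s\log s)$ word operations from~\cite{BMM97}. With words of logarithmic length, this is no better than moving the bits one at a time.

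In this paper, we ask whether the structure is really necessary: \emph{can lookup tables speed up every circuit?}

There are good reasons to expect that they cannot. If the wiring is a good expander, then a piece with $\log S$ gates has about as many inputs as it has gates, and these are typically scattered through memory. Moreover, a typical circuit of size $S$ takes $\Theta(S\log S)$ bits, or $\Theta(S)$ words, to write down. An algorithm running in $o(S)$ time cannot even read that many bits. Nonetheless, we will see that the answer is yes.

\subsection{Model of computation}

Our circuits have gates of fan-in at most two, which may compute any Boolean function of their inputs. Fan-out and depth are unrestricted. The \emph{size} $S$ of a circuit is its total number of inputs, gates, and outputs. An arithmetic circuit over a field $\F_q$ with $q=O(1)$ becomes a Boolean circuit, larger by a constant factor, once each field element is written with $\lceil\log q\rceil$ bits.

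We use the word RAM with word size $w=\Theta(\log S)$, where the constant is large enough that an address fits in a word. Evaluation needs only addition, subtraction, comparisons, shifts, bitwise operations, and memory accesses. Inputs and outputs are \emph{packed}, with $w$ bits per word. All algorithms in this paper are deterministic.

An algorithm has two phases. The \emph{preprocessing} phase sees only the circuit, and produces a read-only data structure. The \emph{evaluation} phase is then given one input, and must return the output of the circuit. If $w$ inputs were available at once, then bitwise operations would evaluate the circuit on all of them in $O(S)$ total time. Our interest is in inputs which arrive one at a time, as happens when each input depends on the previous output.

\subsection{Results: Evaluating circuits}

Our main result is that every circuit can be evaluated in time sublinear in its size.

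\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that, for every constant $\eps>0$, any circuit of size $S$ can be preprocessed in $O(S^{1+\eps})$ time and space, and then evaluated on any packed input in time
$$O\left(\frac{S}{(\log\log S)^{\delta}}\right).$$
\end{theorem}

To our knowledge, nothing better than $O(S)$ was known for general circuits. One may take $\delta=1-\tau$ for any constant $0\le\tau<1$ such that a multitape Turing machine can transpose a $b\times b$ bit matrix in $O(b^2(\log b)^{\tau})$ steps. A recent theorem of OpenAI~\cite{Ope26} gives $\delta=2^{-182}$, and any improvement to transposition carries over.\footnote{The transposition bound in~\cite{Ope26} is derived from an integer multiplication algorithm, by a reduction of Harvey and van der Hoeven~\cite{HH25}. According to~\cite{ATG26}, a multiplication algorithm with running time $n(\log n)^{1/2+o(1)}$ has since been announced. This suggests that every $\delta<1/2$ is possible. We have not checked that result and do not use it.} The constants are far too large for practical use.

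Here are three special cases.

\begin{corollary}\label{cor:apps}
Fix $\eps>0$ and a finite field $\F_q$. Each of the following objects, of size $m$, can be preprocessed in $O(m^{1+\eps})$ time so that the stated task takes $O(m/(\log\log m)^{\delta})$ time on packed inputs.
\begin{enumerate}
\item For a permutation of $m$ positions: apply it to a string of $m$ bits.
\item For a matrix $A\in\F_q^{n\times n}$ with at most $m$ nonzero entries, where $m\ge n$: given $v$, compute $Av$. If $A$ is triangular and invertible, also compute $A^{-1}v$.
\item For a nondeterministic finite automaton over a fixed alphabet with $m$ states and transitions in total (empty transitions are allowed): process one letter of the input.
\end{enumerate}
\end{corollary}

By comparison, Williams~\cite{Wil07} multiplies a preprocessed matrix by a vector in $O(n^2/\log^2 n)$ time. Blelloch, Vassilevska, and Williams~\cite{BVW08} adapt table lookup to sparse Boolean matrices, with a main term of $m\log(n^2/m)/\log n$. Neither bound improves on $O(m)$ when $m\le n^{1.99}$. Myers' speedup for automata~\cite{Mye92} uses the structure of those which come from regular expressions.

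Our algorithm combines three existing ideas. Values are carried from the gates which produce them to the gates which need them through a tree of buffers, as in `time-forward processing' in external memory~\cite{CGG95,Arg03}. A block of bits is rearranged with a classical three-stage switching network (see~\cite{Ben65}). The stages of this network are connected using fast transposition. In time-forward processing, each value travels together with the address of its destination. We cannot afford this, since a value is one bit and an address fills a word. Instead, we compile all of the addresses into the tables. A table which rearranges $b$ bits holds $\Theta(b\log b)$ bits of information about the wiring, whereas a lookup reads only $b$ bits. This is how the algorithm avoids reading the circuit.

Fast transposition forms XORs of the bits it is moving, and some such coding is needed. Algorithms which treat bits as indivisible items are subject to the permuting lower bound of Aggarwal and Vitter~\cite{AV88}. For $m$ items, blocks of size $w=\Theta(\log m)$, and $O(1)$ blocks of internal memory, that bound is $\Omega(m)$. The closest recent works we know of use coding, or the Walsh-Hadamard transform, to speed up data movement for integer sorting, in external memory~\cite{LLL26} and on the word RAM with long words~\cite{Sort27}.

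\subsection{Results: Lower bounds}

In~\cite{Alm23}, one small table is used throughout the computation. Our algorithm instead uses many tables, which depend on the circuit and together take superlinear space. Our second result shows that this much is unavoidable, and that our number of lookups cannot be reduced with tables like ours.

Call a table \emph{simple} if it tabulates a function computed by a circuit of size $O(w)$. For example, a table is simple if it evaluates $O(w)$ gates of the given circuit, or if it rearranges $O(w)$ bits in any fixed way.

\begin{theorem}\label{thm:lower}
Consider any deterministic algorithm for evaluating circuits of size at most $S$ after preprocessing, with $w=\Theta(\log S)$.
\begin{enumerate}
\item If the preprocessing stores at most $\rho S$ words, where $\rho\ge1$, then evaluation reads $\Omega(S/\log(2\rho))$ of them in the worst case. In particular, with $O(S)$ words, it takes $\Omega(S)$ time.
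\item If the preprocessing stores at most $S(\log S)^{O(1)}$ words and simple tables, then evaluation makes $\Omega(S/\log\log S)$ accesses to them in the worst case.
\end{enumerate}
Both bounds hold for circuits with one output, and even if all computation and all tables which do not depend on the circuit are free.
\end{theorem}

The algorithm of Theorem~\ref{thm:main} stores $O(S/\log\log S)$ circuit-dependent words and simple tables, and accesses them $O(S/\log\log S)$ times. The second bound is therefore tight. For this class of algorithms, the optimal running time is $S/(\log\log S)^{\Theta(1)}$.

\section{Preliminaries}

\subsection{Notation}

All logarithms are base $2$ unless another base is shown, and $[n]=\{1,\ldots,n\}$. The \emph{vertices} of a circuit are its inputs and gates. A \emph{wire} is an edge from a vertex to a gate which reads it, and it carries the value of that vertex.

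\subsection{Transposition}

The only recent result which our proofs use is the following.

\begin{theorem}[{\cite{Ope26}}]\label{thm:transpose}
For $\tau=1-2^{-182}$, there is a deterministic Turing machine, with a fixed finite alphabet and a fixed number of one-dimensional tapes, which is given $b\ge2$ and a $b\times b$ binary matrix in row-major order, and outputs the transposed matrix in $O(b^2(\log b)^{\tau})$ steps.
\end{theorem}

From now on, $\tau\in[0,1)$ is any constant for which such a machine exists, and $\delta=1-\tau$.

\subsection{Table programs}

It will be convenient to compile circuits into an intermediate form. A \emph{table program} works on \emph{registers} of $b$ bits each, where $b\ge2$. Its input is packed into the first registers, and the others are initially zero. A fixed set of $b$ registers is called the \emph{scratch matrix}, with one register for each row. The program is a fixed sequence of instructions of two types.
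\begin{itemize}
\item A \emph{lookup} sets $R\gets f(R',R'')$, for registers $R,R',R''$ which need not be distinct. The function $f:\{0,1\}^{2b}\to\{0,1\}^b$ must be computed by a circuit with at most $b$ gates, in which any vertex may serve as an output. Each lookup may use a different $f$. It has cost $1$.
\item A \emph{transpose} replaces the scratch matrix by its transpose. It has cost $b$.
\end{itemize}
The \emph{cost} of the program is the sum of the costs of its instructions. Most of our lookups use no gates at all. In particular, a single lookup $R\gets f(R,R')$ can copy any chosen bits of $R'$ to any chosen positions of $R$, leaving the rest of $R$ unchanged.

\section{Moving Bits}

We first show that table programs run quickly on the word RAM. To carry out a transpose, we simulate the Turing machine many steps at a time, following Hopcroft, Paul, and Valiant~\cite{HPV75}.

\begin{lemma}\label{lem:run}
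Let $b\le\gamma\log S$ for a sufficiently small constant $\gamma>0$. A table program of cost $T=O(S)$ with $O(T)$ registers can be run in $O(T(\log b)^{\tau})$ time, after preprocessing in $T\cdot2^{O(b)}$ time and space. The stored data which depends on the program consists of $O(T)$ words and simple tables, and is accessed $O(T)$ times.
\end{lemma}

\begin{proof}
Keep each register in its own word. Store the list of instructions and, for each lookup, a table of the $2^{2b}$ values of its function. These tables are simple, and a lookup takes $O(1)$ time.

For transposes, use the machine from Theorem~\ref{thm:transpose}. Cut each of its tapes into blocks of $b$ cells. In $b$ steps, a head can visit only its current block and the two neighboring blocks. The effect of these steps is thus determined by the state, the position of each head within its block, and three blocks of each tape. This is $O(b)$ bits in total, which fit in a word when $\gamma$ is small. With one table of size $2^{O(b)}$, which depends only on $b$, we can hence simulate $b$ steps in $O(1)$ time. The whole run takes $O(b(\log b)^{\tau})$ time. The same bound covers initializing all the blocks which the heads can reach, and converting the $b$ rows to and from tape symbols with further tables that depend only on $b$.

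Each instruction therefore takes $O((\log b)^{\tau})$ time per unit of cost.
\end{proof}

Next, two transposes suffice to rearrange the scratch matrix in any way. This is the standard routing argument for three-stage networks~\cite{Ben65}.

\begin{lemma}\label{lem:block}
Any permutation of the $b^2$ bits of the scratch matrix can be performed by a table program of cost $5b$, which can be constructed in $b^{O(1)}$ time.
\end{lemma}

\begin{proof}
Form a bipartite multigraph with one edge for each bit, joining its current row to its destination row. This graph is $b$-regular, so by repeatedly removing perfect matchings, we can color its edges with the colors $[b]$ so that each color is a perfect matching. Now move the bits in three steps:
\begin{enumerate}
\item Within each row, move the bit of color $a$ to column $a$, for all $a\in[b]$.
\item The bits in any one column now have distinct destination rows. Within each column, move each bit to its destination row.
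\item Within each row, move each bit to its destination column.
\end{enumerate}
The first and third steps take $b$ lookups each. The second takes a transpose, $b$ lookups, and another transpose.
\end{proof}

A \emph{buffer} is a string of bits packed into a sequence of registers. Since a table program has no branching, the length of every buffer at every moment is known when the program is constructed. To \emph{distribute} a buffer is to append each of its bits to one of several other buffers, called \emph{targets}, according to a fixed assignment of positions to targets. The bits may be appended in any fixed order.

\begin{lemma}\label{lem:distribute}
A buffer of $m$ bits can be distributed among at most two targets at cost $O(1+m/b)$, and among at most $b$ targets at cost $O(b+m/b)$.
\end{lemma}

\begin{proof}
Call a register and a target a \emph{pair} if some bit of that register is assigned to that target. The bits of one pair can be appended using at most two lookups, since they fill at most $b$ consecutive positions of the target, which lie in at most two registers. With two targets, there are at most $2\lceil m/b\rceil$ pairs. This gives the first bound.

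With $b$ targets, there could be as many pairs as bits, so we first reduce their number. Cut the buffer into $\lceil m/b^2\rceil$ pieces of at most $b$ registers, and handle one piece at a time. Copy the piece into the scratch matrix. Using Lemma~\ref{lem:block}, rearrange it so that the bits assigned to each target are consecutive in row-major order, with any unused positions at the end. Reading in this order, a new pair begins only at a new row or a new target, so there are now at most $2b$ pairs. Each piece thus costs $O(b)$, and the total is $O(b\lceil m/b^2\rceil)=O(b+m/b)$.
\end{proof}

\section{Evaluating Circuits}

For a long buffer, Lemma~\ref{lem:distribute} splits it $b$ ways for the same cost, up to a constant factor, as splitting it two ways. We now use this to deliver the value of each wire through a tree of height $O(\log S/\log b)$. The deliveries are interleaved with the evaluation of the gates, which is why the depth of the circuit will not matter.

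\begin{lemma}\label{lem:compile}
Let $S$ be sufficiently large, and let $b$ be a power of $2$ with $2\le b\le\log S$. Every circuit of size $S$ is computed by a table program with $b$-bit registers whose cost and number of registers are
$$O\left(\frac{S\log S}{b\log b}\right).$$
The program can be constructed in $S(\log S)^{O(1)}$ time.
\end{lemma}

\begin{proof}
We begin by putting the circuit in a convenient form. Add an identity gate for each output, and add further identity gates so that every vertex has fan-out at most two. List the vertices in a topological order which starts with the inputs and ends with the outputs, each in their given order. Cut this list into \emph{chunks} of $b$ vertices. By adding $O(b)$ isolated dummy vertices, we may assume that all chunks are full, that no chunk contains both inputs and gates, and that the outputs start at the beginning of a chunk. There are $n=\Theta(S/b)$ chunks, with $n\ge b$, and at most $2nb$ wires. Each chunk has a register for the values of its vertices. The registers of the first chunks hold the input of the program, and those of the last chunks will hold its output.

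Next, build a tree whose leaves, at height $0$, are the chunks in order. To form each of the heights $1,\ldots,\log b$, group the nodes of the previous height into consecutive pairs. To form each greater height, use consecutive groups of $b$ nodes instead, and stop when only one node remains. The last group at any height may be smaller. The height of the tree is
$$H\le\log b+\lceil\log_b n\rceil=O\left(\frac{\log S}{\log b}\right),$$
where we used $(\log b)^2=O(\log S)$.

We identify a node $E$ of the tree with the interval of vertices below it. It has two buffers, both initially empty. The buffer $\In(E)$ will receive one bit for each wire which enters $E$ from outside, and $\Out(E)$ will receive one bit for each wire which leaves $E$. The program is obtained by unrolling Algorithm~\ref{alg:eval}, called on the root.

\begin{algorithm}[H]
\caption{Evaluating the vertices below a node $E$ of the tree}\label{alg:eval}
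\begin{algorithmic}[1]
\Procedure{Eval}{$E$}
\If{$E$ is a chunk}
\State If $E$ consists of gates, compute their values from $\In(E)$.
\State Write the values of the wires leaving $E$ to $\Out(E)$.
\Else
\State Let $E_1,\ldots,E_d$ be the children of $E$, in order.
\State Distribute $\In(E)$, sending each wire which ends in $E_j$ to $\In(E_j)$.\label{line:down}
\For{$i=1,\ldots,d$}
\State \Call{Eval}{$E_i$}
\State Distribute $\Out(E_i)$, sending each wire which ends in $E_j$ to $\In(E_j)$, and the rest to $\Out(E)$.\label{line:across}
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\emph{Correctness.} We show by induction on the height that if $\In(E)$ holds the values of all wires entering $E$, then \textsc{Eval}$(E)$ computes the values of all vertices in $E$, and fills $\Out(E)$ with the values of all wires leaving $E$. This is clear for a chunk. Otherwise, consider a wire entering a child $E_i$. Since the order is topological, it starts either outside $E$ or in an earlier child. In the first case, line~\ref{line:down} delivers it to $\In(E_i)$. In the second case, an earlier execution of line~\ref{line:across} does. Hence $\In(E_i)$ is complete when \textsc{Eval}$(E_i)$ is called. Finally, every wire leaving $E$ leaves some child, so line~\ref{line:across} delivers it to $\Out(E)$. This proves the claim. No wire enters the root, so the program evaluates the whole circuit.

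\emph{Cost.} At most $2b$ wires enter a chunk, so their values occupy at most two registers, and one lookup evaluates its $b$ gates. At most $2b$ wires leave it, so two more lookups write $\Out(E)$. The chunks therefore cost $O(n)$ in total.

In a call at a node with $d$ children, every distribution has at most $d$ targets: in line~\ref{line:across}, the targets are $\Out(E)$ and the buffers of the later children. By Lemma~\ref{lem:distribute}, distributing $m$ bits thus costs $O(1+m/b)$ in a call at height at most $\log b$, and $O(b+m/b)$ in a higher call. We add up the three kinds of terms separately.
\begin{itemize}
\item Each buffer is distributed at most once. At any one height, a wire enters at most one node and leaves at most one node, so the buffers of that height have at most $4nb$ bits in total. The terms $m/b$ hence sum to $O(nH)$.
\item There are at most $n$ nodes of each height, so the terms $1$ sum to $O(n\log b)$.
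\item The terms $b$ come from buffers of nodes of height at least $\log b$. There are $O(n/b+H)$ such nodes, so these terms sum to $O(n+bH)$.
\end{itemize}
Since $b\le n$, the total cost is $O(nH)=O(S\log S/(b\log b))$, as desired. The buffers occupy $O(nH)$ registers by the count in the first item.

\emph{Construction.} Run Algorithm~\ref{alg:eval} once with the names of the wires in place of their values. This determines which wire occupies each position of each buffer, and hence the assignment for every distribution and the function for every lookup. Including the colorings in Lemma~\ref{lem:block}, this takes $(\log S)^{O(1)}$ time per unit of cost.
\end{proof}

We can now prove our main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ be the largest power of $2$ which is at most $\gamma\log S$, for a small constant $\gamma>0$ depending on $\eps$. Lemma~\ref{lem:compile} gives a table program of cost $T=O(S/\log\log S)$, which we run using Lemma~\ref{lem:run}. For small enough $\gamma$, the preprocessing time and space are
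$$S(\log S)^{O(1)}+T\cdot2^{O(b)}=O(S^{1+\eps}).$$
Cutting the packed input into $b$-bit registers, and packing the output, take $O(S/b)$ shifts and masks. The evaluation time is hence
\[
O\left(\frac Sb+T(\log b)^{\tau}\right)=O\left(\frac{S}{(\log\log S)^{1-\tau}}\right).
\]
By Lemma~\ref{lem:run}, the circuit-dependent data consists of $O(S/\log\log S)$ words and simple tables, and it is accessed $O(S/\log\log S)$ times.
\end{proof}

Smaller tables still give a speedup. With $b=\Theta(\log S/(\log\log S)^{\delta/2})$, the same proof gives preprocessing time and space $S^{1+o(1)}$, and evaluation time $O(S/(\log\log S)^{\delta/2})$.

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
It suffices to give a circuit of size $O(m)$ for each task. A permutation needs no gates. The product $Av$ takes $O(m)$ field operations, and so does solving a triangular system by substitution.

For an automaton, first merge the states in each strongly connected component of the graph of empty transitions. This preserves the language and makes that graph acyclic. The circuit takes a letter and the characteristic vector of the currently reachable states, and computes the new vector in a topological order of the empty transitions. A state is in the new set if it has a transition on the given letter from a state in the old set, or an empty transition from a state in the new set. This takes $O(1)$ gates for each state and transition.
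\end{proof}

\section{Lower Bounds}

We prove our lower bounds in the cell-probe model. The preprocessing stores an array of $M$ cells of $c$ bits each. The evaluation algorithm is given the input and adaptively reads, or \emph{probes}, at most $T$ cells. It has no other access to the circuit, and all of its computation is free.

For a permutation $\pi$ of $[N]$, let $C_\pi$ be the circuit which takes $x,y\in\{0,1\}^N$ and accepts if $y_i=x_{\pi(i)}$ for all $i\in[N]$. It has $2N$ inputs, $2N-1$ gates, and one output, so its size is $4N$. We use the cell sampling method~\cite{PTW10,Lar12}, which Clifford, Gr{\o}nlund, and Larsen~\cite{CGL15} applied to dense matrix-vector multiplication. The idea is that if evaluation were too fast, then a small set of cells would reveal more about $\pi$ than it has room to store.

\begin{lemma}\label{lem:sampling}
Let $N$ be sufficiently large, let $c\ge\log M$, and suppose that $\Delta=\lfloor N\log N/(10c)\rfloor$ is at least $1$. Any deterministic cell-probe data structure which evaluates $C_\pi$ for every $\pi$ has
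$$T\ge\min\left\{\frac\Delta2,\ \frac{N}{2\log(2M/\Delta)}\right\}.$$
\end{lemma}

\begin{proof}
Distinct permutations need distinct arrays, so $Mc\ge\log(N!)$, and in particular $M\ge\Delta$. Assume to the contrary that $T$ is less than both quantities in the minimum.

Fix $\pi$, and pick a uniformly random set $D$ of $\Delta$ cells. If an input probes $t\le T$ distinct cells, then they all lie in $D$ with probability
$$\prod_{i=0}^{t-1}\frac{\Delta-i}{M-i}\ge\left(\frac{\Delta}{2M}\right)^T\ge2^{-N/2}.$$
The circuit $C_\pi$ accepts $2^N$ inputs. We can therefore choose $D$ so that at least $2^{N/2}$ accepted inputs probe only cells in $D$. Let the \emph{record} of $\pi$ be the list of addresses and contents of the cells in this $D$. The number of possible records is at most $(M2^c)^\Delta\le2^{2c\Delta}\le N^{N/5}$.

We next bound the number of permutations with any one record. By simulating the evaluation algorithm, we can determine from the record alone the set $A$ of inputs $(x,y)$ which probe only cells in $D$ and are accepted. We have $|A|\ge2^{N/2}$, and the elements of $A$ have distinct values of $x$. Call $j,j'\in[N]$ \emph{equivalent} if $x_j=x_{j'}$ for all $(x,y)\in A$. Let $n_1,\ldots,n_p$ be the sizes of the equivalence classes. Each such $x$ is constant on each class, so $|A|\le2^p$, and hence $p\ge N/2$.

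If $\pi$ has this record, then for each $i$ we have $y_i=x_{\pi(i)}$ for all $(x,y)\in A$. This determines the class of $\pi(i)$. The number of such permutations is thus at most
$$\prod_{a=1}^p n_a!\le\prod_{a=1}^pN^{n_a-1}=N^{N-p}\le N^{N/2}.$$
It follows that $N!\le N^{N/5}\cdot N^{N/2}$, which is false for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor S/4\rfloor$. For the first part, apply Lemma~\ref{lem:sampling} with $c=w$ and $M\le\rho S$. We have $c\ge\log M$ since an address fits in a word. Then $\Delta=\Theta(S)$ and $\log(2M/\Delta)=O(\log(2\rho))$, which gives $T=\Omega(S/\log(2\rho))$.

For the second part, a circuit of size $O(w)$ can be described in $O(w\log w)$ bits. Take $c=\Theta(w\log w)$, put each stored word in its own cell, and replace each simple table by a single cell which describes a circuit for it. Since computation is free, one probe of this cell answers a lookup in the table. We now have $M\le S(\log S)^{O(1)}$ and $\Delta=\Theta(S/\log\log S)$, so $\log(2M/\Delta)=O(\log\log S)$. Both terms in Lemma~\ref{lem:sampling} are then $\Omega(S/\log\log S)$.
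\end{proof}

The same bounds hold for applying $\pi$ to a string, since comparing the result with $y$ takes no further probes. Thus, with words of logarithmic length, permuting the bits of $s$ words takes $\Theta(s\log s)$ time in the worst case if one stores $O(1)$ words per bit, but $o(s\log s)$ time with the tables of Theorem~\ref{thm:main}.

\section{Conclusion}

On the word RAM, precomputed tables save a superconstant factor over gate-by-gate evaluation for every Boolean circuit, and hence for every arithmetic circuit over a constant-sized field. This does not improve the best algorithms for very regular computations such as the Walsh-Hadamard transform and matrix multiplication, where word operations already save a logarithmic factor. It applies to irregular computations, such as those given by arbitrary sparse matrices, where we know of no earlier saving.

Two gaps remain. The first is between our $O(S/\log\log S)$ accesses to circuit-dependent data and our running time of $O(S/(\log\log S)^{\delta})$. This gap is entirely due to one fixed task, which is transposing a $b\times b$ bit matrix for $b=\Theta(\log S)$. Any word RAM algorithm which does this in time $b\cdot t(b)$, with $t(b)\ge1$ and tables of size $2^{O(b)}$, can be used in Lemma~\ref{lem:run}. It would evaluate every circuit in time $O(S\cdot t(b)/\log\log S)$.

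The second gap concerns tables which are not simple. A table for a general linear map on $b$ bits holds $b^2$ bits of information, rather than $O(b\log b)$. Theorem~\ref{thm:lower} does not rule out that such tables, in space $S^{1+\eps}$, could save a power of $\log S$ for every circuit. We do not know whether they can, even for permutations.

\end{document}
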